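# Reloading the $\ell_{1,\infty}$ prox in logarithmic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projections onto mixed-norm balls are usually computed inside iterative methods, where each step may start by changing only a few entries. We determine the cost of exact projections in this setting. For $n\times m$ matrices, projected and proximal gradient steps for the $\ell_{\infty,1}$ and $\ell_{1,\infty}$ norms can be performed in amortized time $O(\log mn)$ per nonzero gradient entry, whereas projecting from scratch takes $\Theta(mn)$. The result extends to every norm built by nesting sums and maxima. Up to logarithms, the cost is then at most the depth of the nesting, and this is tight. Dual averaging behaves very differently: up to logarithms, it costs $\min(m,n)$ per entry. We also find its cost for tensors of every shape and fixed order. The lower bounds concern exact real arithmetic and use no complexity conjecture.

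**Index Terms.** Proximal operator, mixed norm, sparse gradient, dynamic data structure, lower bound.

## 1 Introduction

Mixed norms are a standard tool for selecting groups of variables. The algorithms that use them call a projection or a proximal operator at every iteration, and much effort has gone into making one call fast. One call can now be done in linear time, which is optimal. However, linear time can exceed the cost of a stochastic gradient by many orders of magnitude. What matters then is the cost of the whole sequence of calls.

### 1.1 Motivation

We follow the notation of Béjar, Dokmanić and Vidal [1]. For $X\in\mathbb R^{n\times m}$ with columns $x_i$, let
$$\|X\|_{\infty,1}=\sum_i\|x_i\|_\infty,\qquad \|X\|_{1,\infty}=\max_i\|x_i\|_1 .$$
These norms are dual to each other. The aim of [1] is to minimize a convex loss subject to $\|X\|_{\infty,1}\le\tau$. Let $\Pi_\tau$ denote the projection onto this ball, and let $G$ be a possibly stochastic subgradient. The two basic methods are projected gradient descent,
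$$X\leftarrow \Pi_\tau(X-\eta G),\tag{1}$$
and dual averaging [11], [12],
$$V\leftarrow V-\eta G,\qquad X\leftarrow\Pi_\tau(V).\tag{2}$$

Consider a linear model with $n$ tasks and $m$ features. A sample with $s$ nonzero features gives a gradient with at most $ns$ nonzero entries, and this gradient depends only on the corresponding entries of $X$. Often $s\ll m$. Yet the projection may change every column, each with its own threshold, and all thresholds are coupled. We ask whether (1) and (2) can be run exactly at a cost close to that of reading the gradients.

### 1.2 Prior work

A single projection was computed in time $O(mn\log mn)$ in [2]. Faster practical methods use root finding, active sets or heaps [1], [3]–[5]. Condat [6] recently obtained the optimal bound $O(mn)$. For tensors, [7] proposes a fast substitute that is not the Euclidean projection. All these methods read the whole input at every call.

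The closest result to ours is that of Duchi et al. [8], who implement (1) for the vector $\ell_1$ ball in logarithmic time per gradient entry. They use the fact that all coordinates share one threshold. Delayed updates are also known for separable and block-separable penalties [9], [10]. In particular, [9] uses a composition rule for the proximal operators of the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. These methods do not cover the $\ell_{\infty,1}$ constraint or the $\ell_{1,\infty}$ penalty, both of which couple the columns.

Our proofs draw on several known ideas. Conditions under which a proximal path equals a gradient flow are given in [13], [14], and Section 3 establishes this equality directly for our norms. The recursions there are those of series-parallel networks, for which quadratic flow problems were studied in [15]. Lower bounds for dynamic algebraic problems go back to [16], [17]. Grouping requests into rounds of matrix-vector products follows [18]. Linearizing and counting circuits are classical techniques [25].

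### 1.3 Contributions

We consider all norms on $\mathbb R^N$ obtained by nesting sums and maxima over disjoint groups of coordinates. The table gives our amortized bounds per changed entry, read entry or projection. A tilde hides factors polylogarithmic in $N$.

| Norm | Projected or proximal gradient | Dual averaging |
|---|---|---|
| $n\times m$ matrices | $\Theta(\log mn)$ | $\tilde\Theta(\min(m,n))$ |
| $n_1\times\dots\times n_d$ tensors | $O(d\log N)$ | $\tilde\Theta(\rho)$ for fixed $d$ |
| Nesting of depth $d$ | $\tilde O(d)$, and $\Omega(d/\log d)$ for some norms | |

Here
$$\rho=\max_{1\le j<d}\ \min(n_1\cdots n_j,\ n_{j+1}\cdots n_d).\tag{3}$$

On square matrices, a step of (1) therefore costs $\log N$ per entry, while a step of (2) costs about $\sqrt N$. There is no such gap for the $\ell_1$ ball, where a balanced search tree handles both methods. We also show that amortization is necessary: the worst-case cost of a step of (1) obeys the same polynomial lower bound as (2).

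## 2 Nested norms, projections, and sparse updates

Take a rooted tree of depth $d$ whose $N$ leaves are the coordinates. Each internal node is labelled *sum* or *max*. Nodes with a single child may be contracted. Define $f_v(x)=|x_v|$ at a leaf. At an internal node $v$, let $f_v$ be the sum or the maximum of $f_c$ over its children $c$. The function $f$ at the root is a *nested norm*.

The dual norm $f^\circ$ is obtained by exchanging the labels. The *tensor norm of shape* $(n_1,\dots,n_d)$ has alternating labels and $n_j\ge2$ children at each node of depth $j-1$. Thus $\ell_{\infty,1}$ and $\ell_{1,\infty}$ both have shape $(m,n)$, with a sum and a max at the root, respectively.

We pad vectors on subtrees with zeros. Recall that $q\in\partial f(x)$ if and only if $f^\circ(q)\le1$ and $\langle q,x\rangle=f(x)$. At sum and max nodes, respectively,
$$\partial f_v(x)=\sum_c\partial f_c(x),\qquad \partial f_v(x)=\operatorname{conv}\bigcup_{c:\,f_c(x)=f_v(x)}\partial f_c(x).\tag{4}$$

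Write $S_\lambda=\operatorname{prox}_{\lambda f}$, so that
$$y=S_\lambda x\iff x-y\in\lambda\,\partial f(y).\tag{5}$$
Let $\Pi_\tau$ be the projection onto $\{f\le\tau\}$. If $f(S_\lambda x)=\tau$, then $\Pi_\tau x=S_\lambda x$. Moreau's identity gives $\Pi_\tau x=x-\operatorname{prox}_{\tau f^\circ}(x)$.

We study two problems. In both, a data structure represents a vector $x$, initially zero, and serves requests online.

- **The descent problem.** $\mathrm{Add}(i,a)$ adds $a$ to $x_i$, and $\mathrm{Read}(i)$ returns $x_i$. $\mathrm{Prox}(\lambda)$ replaces $x$ by $S_\lambda x$, and $\mathrm{Project}(\tau)$ replaces $x$ by $\Pi_\tau x$.
- **The averaging problem.** The radius $\tau>0$ is fixed. $\mathrm{Add}(i,a)$ is as above. $\mathrm{Peek}(i)$ returns $(\Pi_\tau x)_i$ and leaves $x$ unchanged.

These model (1) and (2). For $f=\|\cdot\|_{\infty,1}$, the second is equivalent to maintaining the $\ell_{1,\infty}$ prox of a changing matrix. As in [6], arithmetic operations and comparisons on real numbers have unit cost. Receiving a request also costs one unit.

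## 3 Analysis of the proximal operator of a nested norm

We show that $S_\lambda$ moves a point along a polygonal path on which ties and zeros are never undone. To describe this path, we attach to each node a *velocity* $g_v(x)$, a *rate* $r_v(x)$ and a *horizon* $h_v(x)$.

If $f_v(x)=0$, set $g_v=0$, $r_v=0$ and $h_v=\infty$. At a nonzero leaf, set $g_v=\operatorname{sign}(x_v)$, $r_v=1$ and $h_v=|x_v|$.

A child $c$ of $v$ is *active* if $f_c(x)>0$ and, when $v$ is a max node, $f_c(x)=f_v(x)$. Let $\mathcal A$ be the set of active children. At a nonzero sum node, set
$$g_v=\sum_{c\in\mathcal A}g_c,\qquad r_v=\sum_{c\in\mathcal A}r_c,\qquad h_v=\min_{c\in\mathcal A}h_c.\tag{6}$$
At a nonzero max node, set
$$\frac1{r_v}=\sum_{c\in\mathcal A}\frac1{r_c},\qquad g_v=\sum_{c\in\mathcal A}\frac{r_v}{r_c}\,g_c,\qquad r_vh_v=\min\Big\{\min_{c\in\mathcal A}r_ch_c,\ \min_{c\notin\mathcal A}(f_v-f_c)\Big\}.\tag{7}$$

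We also need a potential. For a max node $u$, let $\nu_u(x)$ be the number of distinct values $f_c(x)$ among its children. Define
$$\Phi_v(x)=\#\{\text{nonzero coordinates below }v\}+\sum_{u}(\nu_u(x)-1),$$
where $u$ ranges over the max nodes of the subtree of $v$. We omit the subscript at the root. Then $\Phi(0)=0$ and $0\le\Phi<2N$.

Changing one coordinate changes at most one child value at each ancestor. It therefore increases $\Phi$ by at most $d+1$.

**Lemma 1 (One step).** *Let $s$ be finite with $0\le s\le h_v(x)$, and let $y=x-sg_v(x)$.*

1. *$g_v(x)\in\partial f_v(x)$ and $f_v(g_v(x))=r_v(x)$.*
2. *$f_v(y)=f_v(x)-sr_v(x)$ and $\partial f_v(x)\subseteq\partial f_v(y)$.*
3. *If $s<h_v(x)$, then $g_v,r_v,\Phi_v$ are unchanged and $h_v(y)=h_v(x)-s$. If $s=h_v(x)$, then $\Phi_v(y)<\Phi_v(x)$.*

We call this a *step* of length $s$. It is *full* if $s=h_v(x)$.

*Proof.* We use induction on the tree. The claims are clear at leaves and at zero nodes. At a sum node, every active child takes a step of length $s\le h_c$, so the claims follow from (4) and (6).

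Consider a nonzero max node. The weights $r_v/r_c$ sum to one, and each vector $(r_v/r_c)g_c$ has norm $r_v$. This proves claim 1.

An active child takes a step of length $sr_v/r_c\le h_c$, so its norm decreases by $sr_v$. Inactive children do not move. By (7), the active children remain tied and maximal. Together with (4), this proves claim 2. It also shows that no term of $\Phi_v$ increases.

If $s<h_v$, no child takes a full step and no new tie forms. All quantities in the minimum in (7) then decrease by $sr_v$. If $s=h_v$, either some child takes a full step or the two largest distinct child values merge. This proves claim 3. ∎

**Proposition 1 (Composition).** *Any sequence of steps from $x$ with total length $\lambda$ ends at $S_\lambda x$. Consequently $S_aS_b=S_{a+b}$ for all $a,b\ge0$.*

*Proof.* Let $y$ be the endpoint. By Lemma 1, every velocity used belongs to the convex set $\partial f(y)$. Hence $x-y\in\lambda\,\partial f(y)$, and (5) applies. At most $\Phi(x)$ full steps lead to zero, so sequences of every total length exist. Concatenating two of them gives the second claim. ∎

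**Corollary 1 (Norm of the solution).** *If $y=S_\lambda x$ and $g=g(y)$, then*
$$f(y)=\langle g,x\rangle-\lambda\|g\|_2^2.\tag{8}$$

*Proof.* Let $q\in\partial f(y)$. For small $s>0$, Lemma 1 gives $\langle q,y-sg\rangle=f(y)-sr(y)$. Thus
$$\langle q,g\rangle=r(y)=f(g)\qquad\text{for all }q\in\partial f(y).\tag{9}$$
In particular, $r(y)=\|g\|_2^2$. Now take the inner product of $x-y=\lambda q$ with $g$. ∎

For $\ell_{1,\infty}$, equation (8) is the formula for $t^\star$ in [1, Proposition 1].

The lower bounds will require paths with a prescribed timetable. Call $G_1,\dots,G_K$ a *chain* if $G_j\in\partial f(G_k)$ whenever $j\le k$.

**Corollary 2 (Retiming).**

1. *The successive distinct nonzero velocities along a path form a chain, and their rates strictly decrease.*
2. *Let $G_1,\dots,G_K$ be a chain and let $x=\sum_ks_kG_k$ with all $s_k>0$. Then $\lambda\mapsto S_\lambda x$ has velocity $G_1$ for time $s_1$, then $G_2$ for time $s_2$, and so on.*

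*Proof.* By (9), $\partial f(y)\subseteq\partial f(g(y))$. Subdifferentials grow along the path, so the velocities $g_k$ form a chain. Equation (9) also gives $r_k-r_{k+1}=\|g_k-g_{k+1}\|_2^2>0$.

For the second claim, let $y=(s_k-s)G_k+\sum_{l>k}s_lG_l$ with $0\le s\le s_k$. For $j\le k$,
$$\langle G_j,y\rangle=(s_k-s)f(G_k)+\sum_{l>k}s_lf(G_l)\ge f(y).$$
So $G_j\in\partial f(y)$. By (5), $y=S_\lambda x$ for $\lambda=s_1+\dots+s_{k-1}+s$. By Proposition 1, the velocity is minus the right derivative of this path. ∎

## 4 Algorithms for updating the proximal operator

Proposition 1 lets us postpone the motion of a subtree until it is accessed or reaches its horizon. The potential $\Phi$ bounds how often a horizon is reached.

### 4.1 Matrices and tensors

Each node $v$ holds a structure that represents a vector $x$ on its leaves and stores $f_v,r_v,h_v$. The structure of a child $c$ may be out of date. It represents a vector $y_c$ such that the restriction of $x$ to $c$ equals
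$$y_c-s_c\,g_c(y_c),\qquad 0\le s_c<h_c(y_c).\tag{10}$$
We call $s_c$ the *lag* of $c$. Zero children have lag zero.

A **sum node** keeps a clock $T_v$ and a heap of the *deadlines* $T_v+h_c(x)$ of its children. A step advances the clock and leaves the deadlines fixed. The deadline of $c$ determines its lag, since $s_c=h_c(y_c)-h_c(x)$.

A **max node** keeps its children in a balanced search tree with keys $f_c(x)$. The record of $c$ contains $1/r_c$ and the *floor* $f_c(x)-r_ch_c(x)$. For a zero child we use $0$ and $-\infty$. Both fields are constant until $c$ reaches its horizon. The key of a nonzero child determines its lag, since $s_c=(f_c(y_c)-f_c(x))/r_c$.

The search tree stores subtree sums of the first field and subtree maxima of the second. With the usual pending tags, it can assign one value to all its largest keys in logarithmic time. By Lemma 1, a step does exactly this, and it preserves the order of the keys.

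Both kinds of node can therefore evaluate the rate and horizon in (6) or (7), find a lag, or rewrite a record in time $O(\log\deg v)$.

**Algorithm 1: Serving the descent problem**

- **Move$(v,s)$**, for $s\le h_v$. At a leaf, take the step directly. Otherwise:
  1. Set $f_v\leftarrow f_v-sr_v$.
  2. At a sum node, add $s$ to $T_v$. At a max node, assign $f_v$ to the largest keys.
  3. Call Sync$(c)$ for each child whose deadline equals $T_v$, or whose floor equals $f_v$.
  4. Recompute $r_v$ and $h_v$.
- **Sync$(c)$.** Call Move$(c,s_c)$ and rewrite the record of $c$ in its parent.
- **Read$(i)$, Add$(i,a)$.** Sync the nodes on the path to leaf $i$ from the top down. Read or change the leaf. Update the records and the values $f_v,r_v,h_v$ from the bottom up.
- **Prox$(\lambda)$.** While $\lambda>0$ and $f>0$: set $s=\min(\lambda,h)$, call Move$(\mathrm{root},s)$, and subtract $s$ from $\lambda$.
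- **Project$(\tau)$.** While $f>\tau$: call Move$(\mathrm{root},\min((f-\tau)/r,h))$.

**Theorem 1.** *For a tensor norm of order $d$, Algorithm 1 serves any $Q$ requests exactly in $O(N+Qd\log N)$ operations and $O(N)$ space.*

*Proof.* By Lemma 1, lines 1 and 2 of Move take the required step and leave every lag at most the corresponding horizon. Line 3 treats exactly the children for which equality holds. So Move restores (10). The other operations preserve (10), and Proposition 1 shows that Prox and Project are correct.

Along any path from the root to a leaf, $\sum_v\log\deg v=\log N$. A Move that is not full makes no recursive call. Hence Read and Add cost $O(\log N)$.

All recursive calls of a full Move are full. Each call that makes no further call either zeroes a coordinate or merges two values at a max node. Charge the path of calls above it to this unit decrease of $\Phi$. A full Move thus costs $O(\log N)$ per unit decrease of $\Phi$.

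Each Prox or Project makes at most one Move that is not full. Only Add can increase $\Phi$, and by at most $d+1$. The total decrease is therefore at most $Q(d+1)$. Initialization at zero takes $O(N)$ operations. ∎

**Corollary 3 (Gradient methods).** *Consider $T$ iterations of the projected or proximal gradient method for $\ell_{\infty,1}$ or $\ell_{1,\infty}$, started at zero. Suppose the gradient computations read and change $Z$ entries in total. Apart from forming the gradients, the exact iterations cost $O(mn+(T+Z)\log mn)$.*

*Proof.* Apply Theorem 1 with $d=2$. ∎

*Remark.* Step sizes and radii may vary between iterations. Weight decay requires only a global scale factor, because $S_\lambda(ax)=aS_{\lambda/a}x$ for $a>0$.

### 4.2 Trees of arbitrary shape

In a deep tree, Algorithm 1 may spend time $d$ on each unit decrease of $\Phi$. We remove this factor by adapting the hull structure of Overmars and van Leeuwen [19].

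**Lemma 2.** *Let $M_1,\dots,M_L$ be nonnegative $2\times2$ matrices of determinant one. Let $b_1,\dots,b_L\in\mathbb R\cup\{\infty\}$, and fix a standard basis vector $e\in\mathbb R^2$. Given $k$ and a vector $z>0$, put $\gamma_\ell=e^{\mathsf T}M_\ell\cdots M_{k+1}z$. Each of the following can be supported in time $O(\log^3(L+1))$:*

- *read or replace a pair $(M_\ell,b_\ell)$;*
- *compute $M_L\cdots M_{k+1}z$;*
- *subtract $\gamma_\ell$ from $b_\ell$ for all $\ell>k$;*
- *find an index $\ell>k$ minimizing $b_\ell/\gamma_\ell$.*

*Proof.* Build a balanced binary tree on the indices. The node of an interval $[i,j]$ stores the product of its matrices. It implicitly represents the region
$$\{p\in\mathbb R^2:\ a_\ell^{\mathsf T}p\le b_\ell,\ i\le\ell\le j\},\qquad a_\ell^{\mathsf T}=e^{\mathsf T}M_\ell\cdots M_i .$$
Subtraction on the interval translates this region, and is stored as a pending tag. Minimization asks through which constraint a line of positive direction leaves the region.

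For $\ell<\ell'$, we have $\det(a_\ell,a_{\ell'})=\det(e,R^{\mathsf T}e)$, where $R=M_{\ell'}\cdots M_{\ell+1}$ is nonnegative. So the nonzero, nonnegative vectors $a_\ell$ turn monotonically, in a sense fixed by $e$.

Consider a family of parallel lines of positive direction. The exit time through constraint $\ell$ is an affine function of the offset of the line, and its slope is monotone in $\ell$. Hence the difference between the exit times for the two halves of the interval is continuous and monotone in the offset.

Express the regions of both halves in the coordinates of the node, and store a common boundary point. If there is none, one region contains the other, and we store which. For any line of positive direction, one comparison then selects a half that contains a minimizer. A line query at a node thus takes $O(\log L)$ time.

To find the common point, use lines of direction $(1,1)$. Simulate the queries in both halves at an unknown offset where the difference vanishes. Each of the $O(\log L)$ comparisons is with a known offset. Resolve it by evaluating the difference there and using monotonicity, stopping if the difference is zero. At the end, the difference is affine on the remaining interval of offsets. We then find a zero or conclude that none exists. This takes $O(\log^2L)$ time.

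Each listed operation visits or recomputes $O(\log L)$ nodes. ∎

**Theorem 2.** *For every nested norm of depth $d$, any $Q$ requests of the descent problem can be served in $O(N+Qd\log^5N)$ operations.*

*Proof.* Replace each node by a balanced binary tree with the same label. The depth becomes $D=O(d\log N)$. Partition the tree into heavy paths [20], so that each path from the root to a leaf meets $O(\log N)$ of them.

Let $v_0,\dots,v_L$ be a heavy path, listed upward from its leaf. Let $w_\ell$ be the child of $v_\ell$ off the path, and put $w_0=v_0$. We treat the path as one node of Algorithm 1, with lagging children $w_0,\dots,w_L$.

Suppose $v_L$ is nonzero. Let $k$ be the larger of two indices: the first $\ell$ with $w_\ell$ nonzero, and the last max position, if any, where $w_\ell$ is strictly the larger child. Nothing at a position below $k$ moves. These indices can be maintained in search trees.

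Let $\alpha_\ell$ be the step length at $v_\ell$ and $\beta_\ell$ the decrease of its norm. By (6) and (7), $(\alpha_k,\beta_k)$ is proportional to $(1,r_{w_k})$. For $\ell>k$, we have $(\alpha_\ell,\beta_\ell)^{\mathsf T}=M_\ell(\alpha_{\ell-1},\beta_{\ell-1})^{\mathsf T}$. Here $M_\ell=I$ if $w_\ell$ is inactive, and otherwise
$$M_\ell=\begin{pmatrix}1&0\\ r_{w_\ell}&1\end{pmatrix}\ \text{at a sum node},\qquad M_\ell=\begin{pmatrix}1&1/r_{w_\ell}\\0&1\end{pmatrix}\ \text{at a max node}.$$

The step is limited by three kinds of *budget* at the positions $\ell\ge k$:

- $h_{w_\ell}$ at a sum node or at $\ell=0$, which decreases by $\alpha_\ell$;
- $r_{w_\ell}h_{w_\ell}$ at a max node with $w_\ell$ active, which decreases by $\beta_\ell$;
- the gap between two unequal children of a max node, which decreases by $\beta_\ell$.

Store each kind, for all positions, in a copy of Lemma 2, using $\infty$ for absent budgets. Position $k$ is handled directly. The product of the matrices gives $r_{v_L}$, the minimizations give $h_{v_L}$, and the first two kinds of budget give the lags.

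A Move performs the subtractions and then finds the exhausted budgets by repeated minimization. Each is repaired by synchronizing $w_\ell$ or by recording a tie. A repair changes only position $\ell$ of this path. Charging as in Theorem 1, a full Move costs $O(\log^4N)$ per unit decrease of $\Phi$. Any other Move costs $O(\log^3N)$.

For Read and Add, synchronize all children of the $O(\log N)$ heavy paths met, and rebuild these paths. This costs $O(D\log^4N)$. Since an Add increases $\Phi$ by at most $D+1$, the bound follows. ∎

### 4.3 Dual averaging

If the root is a max node, its ball is a product and the projection splits. For the averaging problem we therefore consider tensor norms with a sum at the root and $d\ge2$.

**Proposition 2.** *For fixed $d$, each request of the averaging problem can be served in $\rho\log^{O(d^2)}N$ operations, with $\rho$ as in (3).*

*Proof.* Let $\Psi_v(\lambda)$ be the norm of $\operatorname{prox}_{\lambda f_v}(x)$. Let $\Lambda_v(t)$ be the least $\lambda\ge0$ with $\Psi_v(\lambda)\le t$. By Section 3, these functions are piecewise affine, with a number of pieces linear in the size of the subtree. Moreover, $\Psi_v=\sum_c\Psi_c$ at sum nodes and $\Lambda_v=\sum_c\Lambda_c$ at max nodes.

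Let $j$ be the least index with $n_1\cdots n_j\ge n_{j+1}\cdots n_d$. There are at most $\rho$ nodes of depth $j-1$, and each of their children has at most $\rho$ leaves. Each such node stores the sum of its children's functions in a search tree of breakpoints with partial sums. It can then evaluate both $\Psi_v$ and $\Lambda_v$ in time $O(\log N)$. An Add recomputes and replaces the function of one child in time $O(d\rho\log N)$.

Above this level we use parametric search [21]. Suppose a function can be evaluated with work $W$, using $R$ batches of comparisons between the argument and known numbers. For a sum of such functions, the work adds up and the batches run in parallel.

To invert a function, simulate its evaluation at the unknown preimage. Resolve each batch by binary search, evaluating the function at each probe and comparing the value with the new argument. The inverse then needs work $O(WR\log N)$ and $O(R\log N)$ batches. After at most $d$ levels, the work is $\rho\log^{O(d^2)}N$.

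For Peek, start with $\lambda=\Lambda_{\rm root}(\tau)$ and descend to the leaf. A child of a sum node inherits $\lambda$. A child $c$ of a max node $v$ receives $\Lambda_c(\Psi_v(\lambda))$. From depth $j$ on, compute these functions from scratch. Finally, soft-threshold the leaf. ∎

## 5 Complexity lower bounds

We will force a data structure to multiply a hard matrix by a fresh real vector in every round of requests. An amortized lower bound means that it holds on average over arbitrarily long sequences. Our constructions choose the radius $\tau$, but any other positive radius is obtained by scaling.

### 5.1 From projections to linear circuits

A *linear circuit* for a matrix $A$ with $P$ rows is a sequence of gates. Each gate forms a real linear combination of two inputs or earlier gates, and the last $P$ gates compute $A\delta$ from the input $\delta$. Let $C(A)$ be the least number of gates.

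**Lemma 3.**

1. *Suppose an algorithm must output $b+A\delta$ for $\delta$ in an open set. For almost every $\delta$, it is either wrong or uses at least $C(A)-P$ arithmetic operations. This holds for any initial memory, even if comparisons, rounding to integers and discrete computation are free.*
2. *Let $\mathcal F$ be a family of matrices of one format, with at most $B\ge2$ rows and columns. Suppose its members are distinguished by the signs of at most $2B^2$ polynomials of degree at most two in the entries. Then $\max_{A\in\mathcal F}C(A)=\Omega(\log|\mathcal F|/\log B)$.*

*Proof.* For claim 1, group the inputs by the outcomes of all comparisons and roundings. There are countably many groups. On each, the algorithm is a fixed straight-line program computing rational functions. If it is correct on a subset that is not null, these functions equal $b+A\delta$ identically. Differentiate the program at one point of that subset. Each arithmetic operation becomes one gate, and $P$ more gates copy the outputs. So the program has at least $C(A)-P$ operations.

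For claim 2, let $\Gamma=\max_{A\in\mathcal F}C(A)\le B^2$. Circuits with $\Gamma$ gates have at most $(B+\Gamma)^{2\Gamma}$ wirings. For each wiring, the test polynomials have degree at most $2\Gamma$ in the $2\Gamma$ coefficients of the gates.

We use the following bound [22], [23]: $k$ polynomials of degree at most $D$ in $u\le k$ real variables realize at most $(cDk/u)^u$ sign vectors in $\{-,0,+\}^k$, where $c$ is an absolute constant. Taking $k=2B^2$ and $u=D=2\Gamma$ gives $|\mathcal F|\le B^{O(\Gamma)}$. ∎

Claim 1 applies to each fixing of random bits. The bounds derived from it therefore also hold for randomized data structures that return exact answers.

The next lemma uses one *control* coordinate to inspect a proximal path at chosen times.

**Lemma 4 (Probing).** *Consider the norm $|c|+f(x)$ on pairs $(c,x)$. Let $S_\lambda$ and $g$ refer to $f$. Fix $x$, a set $I$ of coordinates, and times $0<\lambda_1<\dots<\lambda_P$. Suppose that*
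$$g(S_\lambda(x+\delta))=G_p\quad\text{for all small }\delta\in\mathbb R^I\text{ and all }\lambda\text{ near }\lambda_p.\tag{11}$$
*Let $\tau>f(x)$ and $c_p=\tau+\lambda_p-f(S_{\lambda_p}x)$. For small $\delta$, project the $P$ points $(c_p,x+\delta)$ onto the ball of radius $\tau$. Their control entries then form a vector $b+A\delta$, where*
$$A_{pi}=-\frac{(G_p)_i}{1+\|G_p\|_2^2}.\tag{12}$$

*Proof.* Put $\lambda_p(\delta)=\lambda_p+\langle G_p,\delta\rangle/(1+\|G_p\|_2^2)$. For small $\delta$, this lies in $(0,c_p)$. The prox of $(c_p,x+\delta)$ with this parameter has control entry $c_p-\lambda_p(\delta)$. By (8) and (11), its norm is $\tau$, so it is the projection. ∎

### 5.2 The cost of dual averaging

**Theorem 3.** *Consider a tensor norm of any shape, with $d\ge2$ and a sum at the root. Every data structure for the averaging problem has amortized cost $\Omega(\rho/\log\rho)$.*

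*Proof.* We may assume $\rho\ge8$. Let $j$ attain the maximum in (3), and put $P=\lfloor\rho/4\rfloor$. Coordinates that we keep at zero can be deleted from the tree.

*Blocks.* Reduce one child of the root to a single leaf, the control. At every remaining node of depth $j-1$, reserve one further child and reduce it to a single *reference* leaf. At least $P$ nodes of depth $j$ remain. Choose $P$ of them as *blocks*.

Keep only the control, the blocks and their sibling references. In each block, reduce one child of its root to a single *marked* leaf. The blocks are isomorphic, and each still has at least $\rho/2\ge2P$ leaves. From now on, $f$ denotes the norm without the control.

*A chain for one block.* There are finitely many possible velocities. Choose a positive vector on a block that lies in no proper subspace spanned by them, and whose marked entry exceeds the sum of the others. Let $g_1,\dots,g_K$ be the chain of velocities of its path, with rates $r_1>\dots>r_K$. The vector is a combination of the $g_k$. Hence they span all coordinates of the block, and $K\ge2P$.

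If the root of the block is a max node, the marked leaf is always active, so the marked entry of $g_k$ is $r_k$. If it is a sum node, every other child vanishes by the time $\lambda$ reaches its $\ell_1$ norm. The marked leaf therefore vanishes last, and the marked entry of $g_k$ is $1$.

*A chain for the whole tree.* For $\mathbf k\in\{1,\dots,K\}^P$, give block $b$ the velocity $g_{k_b}$ and the rate $r_{k_b}$. Give each reference velocity and rate $1$. Apply (6) and (7) above them, treating every child as active. Call the resulting vector $G(\mathbf k)$.

We claim that $G(\mathbf k)\in\partial f(G(\mathbf k'))$ whenever $\mathbf k\le\mathbf k'$ entrywise. On a block this is the chain property. It passes upward by (4), because in $G(\mathbf k')$ all children of each max node above the blocks have equal norms.

Since labels alternate, (6) and (7) also give
$$\frac{G(\mathbf k)_{\text{marked leaf of }b}}{G(\mathbf k)_{\text{reference of }b}}=\psi_{k_b}.\tag{13}$$
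Here $\psi_k=r_k$ if the blocks have max roots, and $\psi_k=1/r_k$ otherwise. In either case the $\psi_k$ are distinct.

*Encoding a matrix.* Let $M\in\{0,1\}^{P\times P}$ have rows $M_p$. Take the list $\mathbf 1,2\cdot\mathbf 1,\dots,K\cdot\mathbf 1$. For each $p$, insert $\mathbf k^p=2p\mathbf 1-M_p$ between $(2p-1)\mathbf 1$ and $2p\mathbf 1$. Let $x$ be the sum of $G(\mathbf k)$ over this nondecreasing list.

By Corollary 2, the path of $x$ spends unit time at each term. Let $\lambda_p$ be the midpoint of the time spent at the inserted term $G_p=G(\mathbf k^p)$.

We verify (11). Let $y=S_{\lambda_p}x$, and let $k=k^p_b$. On block $b$, the vector $x-y$ is a positive combination of $g_1,\dots,g_k$, and $y$ is a positive combination of $g_k,\dots,g_K$. Both vectors are also nonzero on every reference.

Now take $y'=S_\lambda x'$ with $(x',\lambda)$ near $(x,\lambda_p)$. By continuity, $y'$ and $x'-y'$ are nonzero on every block and reference. By (4) and (5), every child above the blocks is then active at $y'$. The same equations show that $y'_b$ is the prox of $x'_b$ with parameter $f_b^\circ(x'_b-y'_b)$, which varies continuously.

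Since the $g_l$ span the block, $x'_b$ is a positive combination of them with coefficients near those of $x_b$. By Corollary 2, $y'_b$ still lies strictly inside the segment of velocity $g_k$. Thus $g(y')=G_p$, as required.

*Counting.* Let $I$ consist of the marked and reference leaves, so $|I|\le2P$. Let $A^M$ be the matrix (12). By (13), the linear form
$$A^M_{p,\,\text{marked leaf of }b}-\psi_{2p}\,A^M_{p,\,\text{reference of }b}$$
vanishes exactly when $M_{pb}=0$. These $P^2$ forms distinguish all $2^{P^2}$ matrices. By Lemma 3, some $M$ has $C(A^M)=\Omega(P^2/\log P)$.

*The requests.* Load the corresponding $x$ with at most $N$ requests. In each round, choose a fresh small $\delta\in\mathbb R^I$ and use $|I|$ requests to reach $x+\delta$. Then set the control to $c_1,\dots,c_P$ in turn, and Peek at it each time.

The answers are $b+A^M\delta$. The memory at the start of the round does not depend on $\delta$. By Lemma 3, for almost every $\delta$ these $O(P)$ requests cost $\Omega(P^2/\log P)$. Repeating the round at least $N$ times proves the theorem. ∎

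**Corollary 4 (Amortization is necessary).** *For the same norms, every data structure for the descent problem has worst-case cost $\Omega(\rho/\log\rho)$ per request. This holds even if the radius is fixed and every Add is followed by Project.*

*Proof.* Let $W$ be the worst-case cost. Load $x$ and then add $\delta$, with the control at zero. The vector stays inside the ball, so the projections have no effect. From the resulting memory, run $P$ separate continuations. The $p$th adds $c_p$ to the control, projects, and reads the control. Copying memory uses no arithmetic. We have thus computed $b+A^M\delta$ with $O(PW)$ arithmetic operations after loading $x$, and Lemma 3 applies. ∎

### 5.3 The cost of depth

In the descent problem, a projection closes gaps that stay closed until further updates arrive. In a deep tree, however, a single update can reopen many of them.

**Theorem 4.** *For every sufficiently large $d$, there is a nested norm of depth at most $d$ on $O(d^2)$ coordinates whose descent problem has amortized cost $\Omega(d/\log d)$. This holds even if the radius is fixed and every Add is followed by Project.*

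*Proof.* Put $L=\lfloor(d-1)/2\rfloor$. For a word $\sigma\in\{1,4\}^L$ with $\sigma_1=\sigma_L=1$, define the *ladder* norm $\omega_L$ by
$$\omega_0=|a_0|,\qquad \omega_\ell=|a_\ell|+\max\big(\omega_{\ell-1},|b_{\ell,1}|,\dots,|b_{\ell,\sigma_\ell}|\big).$$
Call a vector *level* if it is positive and all children of each max node are tied. We take the entries large enough that none reaches zero in what follows.

*The path of a ladder.* Start from a level vector and add $t>0$ to $a_0$. This opens a gap $t$ at each of the $L$ max nodes. Let $z$ be the amount subsequently removed from $a_0$. While gaps $1,\dots,\ell$ are open, gap $\ell$ equals $t-\ell z$. Hence the gaps close in the order $L,L-1,\dots,1$, and gap $\ell$ closes at $z=t/\ell$.

Call the period when exactly $\ell$ gaps are open *phase $\ell$*. Let $1/\kappa_\ell$ be the velocity of $a_0$ in this phase. In phase $0$, the vector is level again.

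Per unit of $z$, let $(\alpha,\beta)$ be the step length and the norm decrease at the $\ell$th max node. This pair is $(1,\ell)$ in phase $\ell$, and $(1+\sigma_\ell\ell,\ell)$ in phase $\ell-1$. In both phases all higher gaps are closed. The pair at the next max node is therefore $(\alpha+\sigma_{\ell+1}(\alpha+\beta),\alpha+\beta)$.

So the step length at the top is $\xi_\ell\alpha+\zeta_\ell\beta$, where $(\xi_L,\zeta_L)=(1,0)$ and
$$\zeta_\ell=\sigma_{\ell+1}\xi_{\ell+1}+\zeta_{\ell+1},\qquad \xi_\ell=\xi_{\ell+1}+\zeta_\ell .$$
It follows that $\frac12\le\zeta_\ell/\xi_\ell<1$ for $\ell<L$, and that
$$\frac{\kappa_{\ell-1}}{\kappa_\ell}=1+\frac{\sigma_\ell}{1/\ell+\zeta_\ell/\xi_\ell}>1.$$
In particular, $\kappa_L=1$ and $\kappa_{L-1}=L+1$. For $2\le\ell<L$,
$$\frac{\kappa_{\ell-1}}{\kappa_\ell}\in\Big(\frac53,3\Big)\ \text{if }\sigma_\ell=1,\qquad \frac{\kappa_{\ell-1}}{\kappa_\ell}\in\Big(\frac{11}3,9\Big)\ \text{if }\sigma_\ell=4.\tag{14}$$

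*Probes.* Take $t=1$. Phase $L$ lasts $T_L=1/L$, and phase $\ell$ lasts $T_\ell=\kappa_\ell/(\ell(\ell+1))$ for $1\le\ell<L$. Thus $T_{L-1}\ge T_L$, and $T_{\ell-1}\ge\frac53T_\ell$ for $2\le\ell<L$.

By induction, each phase $\ell$ with $1\le\ell<L$ starts by time $\frac32T_\ell$. Its end time is therefore at least $\frac53$ times its start time. Phase $0$ starts before time $(L+1)9^L$.

Choose an irrational $\lambda_1\in(\frac1{2L},\frac1L)$. Set $\lambda_{p+1}=\frac32\lambda_p$ until $(L+1)9^L$ is exceeded. This gives $P=O(L)$ probes. For every word, each phase contains a probe. No probe is a phase boundary, because the boundaries are rational. Boundaries scale linearly with $t$, so every probe stays in its phase for $t$ near $1$.

*Counting.* Let the norm be the sum of a control leaf, a reference leaf, and $L$ ladders with arbitrary words. Let $I$ consist of the reference, indexed by $0$, and the leaf $a_0$ of each ladder. Let $x$ be a level vector with $1$ added on $I$.

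Then (11) holds. In (12), the ratio $A_{pi}/A_{p0}$ is the value of $1/\kappa$ for ladder $i$ at probe $p$. The matrix $A$ does not depend on the level vector.

Consider the signs of
$$A_{pi}A_{p+1,0}-\theta\,A_{p+1,i}A_{p0},\qquad\theta\in\{1,10/3\}.$$
Those with $\theta=1$ locate the $L$ phase changes of each ladder. By (14), those with $\theta=10/3$ then determine its word. There are $2^{L(L-2)}$ choices of words. By Lemma 3, one of them has $C(A)=\Omega(L^2/\log L)$. Fix this norm.

*The requests.* Given the number of rounds, load a sufficiently large level vector. Choose $\tau$ larger than its norm plus everything that will be added on $I$.

In each round, reset the control to zero and add $1+\delta_i$ to each $i\in I$, with a fresh small $\delta$. So far the vector stays inside the ball. Then add $c_1,c_2-c_1,\dots,c_P-c_{P-1}$ to the control. After each addition, project and read the control.

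The times $\lambda_p(\delta)$ from the proof of Lemma 4 increase with $p$. By Proposition 1, the vector after the $p$th projection is
$$\big(c_p-\lambda_p(\delta),\ S_{\lambda_p(\delta)}(x+\delta)\big).$$
The answers are therefore $b+A\delta$. By Lemma 3, these $O(L)$ requests cost $\Omega(L^2/\log L)$ for almost every $\delta$. At the end every ladder is level again, so the round can be repeated. ∎

### 5.4 The logarithm for matrices

**Proposition 3.** *In the algebraic computation tree model, the descent problem for $\ell_{\infty,1}$ or $\ell_{1,\infty}$ has amortized cost $\Omega(\log mn)$.*

*Proof.* On one row or column, the norm is $\ell_1$ or $\ell_\infty$ on $k+1=\max(m,n)$ coordinates. Load $z\in[1,k]^k$ and the extra entry $z_0=k+1$. Put $F(\theta)=\sum_{i=0}^k[z_i-\theta]_+$.

For $\ell_\infty$, a prox of total parameter $s$ clips at level $F^{-1}(s)$. For $\ell_1$, projection onto radius $s$ thresholds at $F^{-1}(s)$. In both cases, reading the extra entry reveals this level whenever it is positive.

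By Proposition 1, $O(k)$ requests can therefore test whether $F$ agrees at $\theta=1,\frac32,2,\dots,k$ with the function obtained from $z=(1,\dots,k)$. By convexity, agreement at these points forces agreement on $[1,k]$. This happens exactly when $z$ is a permutation of $(1,\dots,k)$.

By Ben-Or's theorem [24], deciding membership in a subset of $\mathbb R^k$ with $K$ connected components requires depth at least $c\log K-O(k)$, for an absolute constant $c>0$. Here $K=k!$, so the requests cost $\Omega(k\log k)$. The test can be repeated. ∎

## 6 Conclusions

Inside projected or proximal gradient descent, the $\ell_{1,\infty}$ prox and the $\ell_{\infty,1}$ projection cost only a logarithmic factor more than reading the gradients. The reason is that the proximal operators compose and never undo a tie, while a sparse update undoes few ties. This holds for all nested norms, with a dependence on depth that is optimal up to logarithms. Dual averaging discards the ties after each projection, and for it the polynomial cost (3) is unavoidable.

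All bounds count exact real operations. We have not analyzed rounding errors, and the lower bounds do not exclude faster approximate dual averaging.
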